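# CENTRAL: Competitive Active Learning for Multinomial Logistic Regression without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pool-based active learning for multinomial logistic regression with $D$ parameters, no initial labels, and an arbitrary pool. We show that a nonlocal version of the Fisher Information Ratio (FIR) determines the optimal label complexity $n^*$, up to a factor $\widetilde O(D)$ and a constant change in accuracy. Our greedy algorithm, CENTRAL, uses $\widetilde O(Dn^*)$ labels. The previous competitive bound, for two classes, was $\widetilde O(D^2(n^*)^{32})$. CENTRAL runs in polynomial time when the goal is uniform accuracy, average accuracy with error bars, or a warm start. After it, about $b$ further labels give expected excess risk at most $(1+\gamma)\mathrm{OPT}/(2b)$, where OPT is the best FIR at the true parameter. On large symmetric log-concave pools, the warm start costs only polylogarithmically many labels in the size of the logits, and no adaptive learner can improve the constant $1/2$.

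## 1 Introduction

When labels are costly, a learner that holds a pool of unlabeled points should choose which ones to query. For logistic regression, the information in a label depends on the unknown parameter $\theta_*$. If $\theta_*$ is already known accurately, the right choice is the sampling distribution that minimizes the Fisher Information Ratio. A learner with no labels cannot compute this distribution, and finding out enough about $\theta_*$ can consume most of its budget. Informally (see §2 for definitions), we ask how many labels the whole task needs on a given pool, and whether an efficient algorithm can come close to that number.

Chaudhuri et al. [1] attained the FIR rate after a uniformly sampled first stage. That stage is long when the Fisher information is ill-conditioned, and they asked whether a better procedure can shorten it. Chen and Biros [2] proved two-sided FIR bounds for the multinomial model and gave the selection algorithm FIRAL. Their guarantee takes an initial estimate as input, contains a factor exponential in its error, and needs a sample size that grows with inverse curvature. Mason et al. [3] designed an adaptive warm-up for binary logistic bandits. Recent methods still use a warm-up proportional to the worst inverse curvature [4], or a random pilot sample [5].

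A second line of work compares a learner with the best adaptive strategy for the same pool. Greedy splitting is competitive for noiseless classification [6], and Gonen et al. [7] implemented it in polynomial time for halfspaces with a margin. The closest result to ours is by Zhou, Price and Nguyen [8], for binary logistic regression. Their analysis gives $O(d^2(n^*)^{32}\log^{44}(\cdot))$ labels in dimension $d$. Their algorithm takes a bound on $n^*$ as input, and their theorem does not bound the running time.

Our complexity measure combines Chernoff's design game [9] with the Hellinger modulus of Donoho and Liu [10]. Extended teaching dimension [11] and the decision-estimation coefficient [12] give related characterizations for general classes, using reference models outside the class. We show that for logistic regression the reference can be a posterior centroid, which lies inside the class and can be computed.

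**Our Contributions.** ❶ In §3 we characterize the optimal label complexity on every pool. We also show that FIR alone can be far too optimistic, even for exponentially large budgets. ❷ In §4 we present CENTRAL (CENTRoid Active Learning), whose label complexity is linear in $n^*$. As a first stage it is efficient and within $\widetilde O(D)$ of optimal on every pool, which answers the question in [1] for this model. ❸ In §5 we determine the optimal excess risk on large log-concave pools to within $1\pm\gamma$. The required budget is polylogarithmic in the size of the logits, whereas in [1, 2] it is at least polynomial.

## 2 Problem Formulation

The pool $U=\{x_1,\dots,x_m\}$ spans $\mathbb R^d$. There are $c$ classes, and $D=d(c-1)$. With $\theta_c=0$, the label distribution $p_i(\theta)$ at $x_i$ is given by
$$p_{ik}(\theta)=\frac{\exp(\theta_k^\top x_i)}{\sum_{l\in[c]}\exp(\theta_l^\top x_i)}.$$
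The true parameter $\theta_*$ lies in a known convex body $\Theta\subset\mathbb R^D$ on which $|\theta_k^\top x_i|\le B$, where $B\ge1$. A *table* $P=(p_1,\dots,p_m)$ assigns a label distribution to each pool point, and we identify $\theta$ with its table. The excess risk of a table is $R(P)=\frac1m\sum_i\mathrm{KL}(p_i(\theta_*)\,\|\,p_i)$.

**Notation.** The log-odds $z_{ikl}(\theta)=(\theta_k-\theta_l)^\top x_i$ are linear in $\theta$, and we write them as $a_{ikl}^\top\theta$. The Fisher information and the squared Hellinger distance at $x_i$ are
$$\mathbf H_i(\theta)=\sum_{k<l}p_{ik}(\theta)p_{il}(\theta)\,a_{ikl}a_{ikl}^\top,\qquad h_i(P,P')=\tfrac12\big\|\sqrt{p_i}-\sqrt{p_i'}\big\|^2.$$
A *design* is a vector $w\in\mathbb R^m_{\ge0}$. We put $\mathbf H_w=\sum_iw_i\mathbf H_i$, $h_w=\sum_iw_ih_i$ and $\mathbf H_U=\frac1m\sum_i\mathbf H_i$. The best FIR is
$$\mathrm{OPT}(\theta)=\inf_{\|q\|_1=1}\operatorname{Trace}\big(\mathbf H_q(\theta)^{-1}\mathbf H_U(\theta)\big).$$
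Since $\mathbf H_q\preceq m\mathbf H_U$, we have $\mathrm{OPT}\ge1/m$. We write $\|v\|_{\mathbf A}^2=v^\top\mathbf Av$. The letter $C$ denotes universal constants.

**Active learning.** A learner chooses pool points adaptively. As in [1, 8], it may repeat a point, and each query returns an independent label.

A *criterion* is a finite family $(\ell_g)_{g\in\mathcal G}$ of squared pseudometrics on tables, with values in $[0,1]$. We require that $\ell_g\le h_{w^0}$ for all $g$ and some design $w^0$, and we set $\kappa=\max\{1,\|w^0\|_1\}$. We use four criteria.

| Criterion | Components | $\kappa$ |
|---|---|---|
| average | one: $\frac1m\sum_ih_i$ | $1$ |
| uniform | one: $\max_ih_i$ | $m$ |
| pointwise | $h_1,\dots,h_m$ | $m$ |
| warm, with $\lambda\in(0,1)$ | one: $1\wedge\max_{i,k}\log^2\frac{p_{ik}\vee\lambda}{p'_{ik}\vee\lambda}$ | $8m/\lambda$ |

The squared weighted $\ell_2$ error of [8] is also a one-component criterion, with $\kappa=2$.

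A learner is *$\epsilon$-accurate on $K\subseteq\Theta$* if it returns a table $\widehat P$ and radii $r_g\ge0$ whose average is at most $\epsilon$, such that
$$\mathbb P_\theta\big(\ell_g(\widehat P,\theta)\le r_g\big)\ge0.9\qquad\text{for all }\theta\in K,\ g\in\mathcal G.$$
With one component, this just asks for error at most $\epsilon$. The pointwise criterion asks for average error $\epsilon$ together with an error bar at each point, in the spirit of reliable learning [13].

Let $n^*(K,\epsilon)$ be the least label budget of an $\epsilon$-accurate learner. That learner may be randomized, improper and computationally unbounded. We consider two problems.

**Problem 1:** Which property of the pool determines $n^*$?

**Problem 2:** Can an efficient learner that starts with no labels compete with $n^*$ and reach the best FIR?

Hellinger error and excess risk differ by at most a logarithm. We have $2h\le\mathrm{KL}(p\|p')\le(4+2\log\max_kp_k/p'_k)\,h$ [14]. So if a table has average error $\epsilon$, mixing it with the uniform label distribution at weight $\epsilon$ gives excess risk at most $4\epsilon(2+\log(c/\epsilon))$.

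**Computation.** The body $\Theta$ is given by a separation oracle, an inner ball and an outer ball. We count arithmetic operations and oracle calls, and treat convex programs as solved exactly. *Polynomial time* means polynomial in $m$, $D$, the inverse accuracy, the number of labels used, and the logarithms of $B$, $\kappa$, the inverse failure probability and the ratio of the two radii. For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, put
$$L=\log\frac{eDB\kappa|\mathcal G|}{\epsilon\delta}.$$

## 3 Label Complexity Bounds

In this section we address Problem 1. A design $w$ cannot reliably separate $\theta$ from $\theta'$ if $h_w(\theta,\theta')\le1$. We define the error that $w$ leaves at $\theta$, and the cost of making that error small:
$$\Psi_K(w,\theta)=\frac1{|\mathcal G|}\sum_g\sup\{\ell_g(\theta,\theta'):\theta'\in K,\ h_w(\theta,\theta')\le1\},$$
$$N(K,\epsilon)=\sup_{\theta\in K}\ \inf\{\|w\|_1:\Psi_K(w,\theta)\le\epsilon\}.$$
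The design in $N$ is nonadaptive and may depend on $\theta$. Taking $w=w^0/\epsilon$ shows that $N(K,\epsilon)\le\kappa/\epsilon$.

**Theorem 1.** *For every pool, criterion and convex body $K\subseteq\Theta$, with $\delta=0.1$ in $L$,*
$$\tfrac1{48}\,N(K,16\epsilon)\ \le\ n^*(K,\epsilon)\ \le\ CDL^2\,N(K,\epsilon/64).$$
*The lower bound holds for every set $K\subseteq\Theta$.*

The lower bound is proved in Appendix B and the upper bound in §4.3. The factor $D$ is necessary. For $c=2$, the pool $e_1,\dots,e_d$, $K=[-1,1]^d$ and the average criterion, we have $N\le1/\epsilon$, while Assouad's lemma gives $n^*=\Omega(d/\epsilon)$ for small $\epsilon$.

**Relation to FIR.** Let $\theta$ be interior to $K$ and suppose $\mathbf H_q(\theta)\succ0$. The set $\{\theta'\in K:h_{nq}(\theta,\theta')\le1\}$ shrinks to $\theta$ as $n\to\infty$, and $h_i(\theta,\theta+\Delta)=\frac18\|\Delta\|^2_{\mathbf H_i}+O(\|\Delta\|^3)$. Hence, for the pointwise criterion,
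$$\lim_{n\to\infty}n\,\Psi_K(nq,\theta)=\frac1m\sum_i\lambda_{\max}(\mathbf H_q^{-1}\mathbf H_i).$$
This equals the FIR of $q$ when $c=2$, and is within a factor $c-1$ of it in general. The FIR rate can take exponentially long to set in.

**Example 2.** *For all large $m$ and all $n\ge m$, there is a pool of $m$ points with $d=3$, $c=2$ and $B=O(m^2\log m+\log n)$ on which every learner with $n$ labels has $\mathbb ER\ge m\,\mathrm{OPT}(\theta_*)/(Cn)$ for some $\theta_*$.*

The construction is in Appendix B. It shows that a guarantee in terms of OPT must carry an additional cost, which on some pools is exponential in $B$.

## 4 Active Learning via Posterior Centroids

We now address Problem 2. In §4.1 we reduce estimation to questions about pairs of convex sets. We give the selection rule in §4.2, analyze it in §4.3, and add a design step in §4.4. The next two theorems summarize the results. Let $\mathcal B(r)$ be the set of $\theta\in\Theta$ with $\frac1{|\mathcal G|}\sum_g\ell_g(\theta,\theta_*)\le r$.

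**Theorem 3.** *CENTRAL returns a convex body $\widehat K\subseteq\Theta$, an estimate $\widehat\theta\in\widehat K$, and radii $r_g$ whose average is at most $\epsilon$. With probability at least $1-\delta$, the body contains $\theta_*$, and $\ell_g\le r_g$ on $\widehat K\times\widehat K$ for all $g$. The number of labels is always at most*
$$CDL^2\;n^*\!\Big(\Theta,\frac{\epsilon}{512\chi}\Big).\tag{1}$$
*The following values of $\chi$ are available.*

1. *For every criterion, $\chi=2$, with no running-time guarantee.*
2. *For the uniform and pointwise criteria, $\chi=1280c$, in polynomial time.*
3. *For the warm criterion with $\lambda\le\sqrt\epsilon/(20c)$, $\chi=64$, in polynomial time.*

*When CENTRAL is run in phases, the same accuracy guarantee holds, and with probability at least $1-\delta$ the number of labels is at most*
$$CDL^2\sum_{s=1}^{\lceil\log_2(1/\epsilon)\rceil}n^*\!\Big(\mathcal B(2^{1-s}),\frac{2^{-s}}{512\chi}\Big).\tag{2}$$

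In the setting of [8], item 1 gives $\ell_2$ error $16\varepsilon$ with $O(dL^2)$ times the labels that are optimal for error $\varepsilon/2$. The bound in [8] gives error $17\varepsilon$ and involves the 32nd power of that optimum. CENTRAL does not need to know $n^*$. Bound (2) adapts to $\theta_*$: at each scale, the competitor is given a ball around the truth for free.

For $\gamma\in(0,1)$ and an integer $b\ge1$, set
$$\alpha=\frac{\gamma}{100\sqrt D},\qquad\lambda=\frac{\alpha^2}{24m^2c^2B^2(b+2D^2)}.\tag{3}$$

**Theorem 4.** *For every pool there is a polynomial-time learner whose output $\widehat\theta\in\Theta$ satisfies*
$$\mathbb E\,R(\widehat\theta)\le(1+\gamma)\,\frac{\mathrm{OPT}(\theta_*)}{2b}\qquad\text{for every }\theta_*\in\Theta.$$
*It uses at most $b+2D^2+CD\log^2(emDBb/\gamma)\cdot W$ labels. Here $W=n^*(\Theta,2^{-15}\alpha^2)$, for the warm criterion, is the optimal cost of a warm start.*

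### 4.1 Separating questions

Fix a convex body $K\subseteq\Theta$. A *question* is a pair $(A,A')$ of convex bodies in $K$, called its *sides*. A list $Q_{g,r}$ of questions is *$\chi$-separating* if it satisfies two conditions.

- **(Q1)** If $(A,A')\in Q_{g,r}$, then $\ell_g\ge r/\chi$ on $A\times A'$.
- **(Q2)** If $\theta,\theta'\in K$ and $\ell_g(\theta,\theta')>r$, then some question in $Q_{g,r}$ has $\theta$ in one side and $\theta'$ in the other.

Questions are a convex version of the edges that Dasgupta [15] uses to measure progress. By (Q2), if a set misses one side of every question, then $\ell_g\le r$ on that set.

**Lemma 5.** *Let $r\in(0,1)$.*

1. *Every criterion has a $2$-separating list of size at most $(C\kappa B/r)^{2D}$.*
2. *The uniform and pointwise criteria have $1280c$-separating lists of size $\mathrm{poly}(m,c,1/r)$.*
3. *If $\lambda\le\sqrt r/(9c)$, the warm criterion has a $64$-separating list of size $\mathrm{poly}(m,c,1/r,\log(1/\lambda))$.*

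*In items 2 and 3, the lists can be built in polynomial time, with a separation oracle and an inner ball for each side.*

### 4.2 Greedy point selection

We use the levels $r\in\{\epsilon/2,\epsilon,2\epsilon,\dots\}\cap(0,1)$. The list $Q=Q_{g,r}$ has weight $\nu_Q=r/|\mathcal G|$, so the total weight is less than 2. Let $M\ge1$ bound the total number of questions, and let $J=\lceil\log_2(4/\epsilon)\rceil$. Define
$$\beta=D\log(2BT)+1+\log(6M/\delta),$$
where $T$ is the least positive integer with $T\ge6000\beta J\cdot32\chi\kappa/\epsilon$. For all the lists in Lemma 5, $\beta=O(DL)$.

Let $\mathcal L_t$ be the negative log-likelihood of the first $t$ labels. For a convex body $A$, let $\pi_t^A$ be the distribution on $A$ with density proportional to $e^{-\mathcal L_{t-1}/2}$. It is log-concave.

Each side $A$ has a counter $I(A)$ for the evidence against it, and a prospective gain $u_j(A)$ from querying $x_j$. For a question $\mathsf q$, let $I(\mathsf q)$ and $u_j(\mathsf q)$ be the averages over its two sides. The potential of a list is
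$$\Phi_Q=\log\sum_{\mathsf q\in Q}e^{-I(\mathsf q)}.$$
The list is *open* if $\Phi_Q\ge-330\beta$, and *closed* otherwise. The score of $x_j$ is
$$S_j=\sum_{Q\text{ open}}\nu_Q\sum_{\mathsf q\in Q}e^{-I(\mathsf q)-\Phi_Q}\,u_j(\mathsf q).$$

> **Algorithm 1: CENTRAL$(K,\epsilon,\delta)$**
>
> 1. Build the lists and set all counters to zero.
> 2. For $t=1,2,\dots$, while the open lists have total weight above $\epsilon/2$:
>    - Let $\bar\theta_t$ be the mean of $n_t=\lceil Ct^2\log(mcMT/\delta)\rceil$ samples from $\pi_t^K$.
>    - For each side $A$ and each $j$, let $u_j(A)$ be the mean of $h_j(\theta,\bar\theta_t)$ over $n_t$ fresh samples $\theta\sim\pi_t^A$.
>    - Query a point $j_t\in\arg\max_jS_j$, and add $u_{j_t}(A)$ to each counter $I(A)$.
> 3. With $\mathcal L$ the final negative log-likelihood, return $\widehat\theta\in\arg\min_K\mathcal L$ and $\widehat K=\{\theta\in K:\mathcal L(\theta)\le\mathcal L(\widehat\theta)+2\beta\}$.
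> 4. Return as $r_g$ the least level $r$ at which $Q_{g,r}$ is closed, or 1 if there is none.

### 4.3 Performance guarantee

The algorithm measures evidence relative to $\bar\theta_t$, whereas the labels come from $\theta_*$. The next lemma justifies this substitution. Call $\bar\theta$ *central* for a distribution $\pi$ if
$$\pi\{\theta:z_{ikl}(\theta)\ge z_{ikl}(\bar\theta)\}\ge1/4\qquad\text{for all }i,k,l.$$
The mean of a log-concave distribution is central, by Grünbaum's inequality.

**Lemma 6.** *If $\bar\theta$ is central for $\pi$, then for every $i$ and every $\theta_*$,*
$$h_i(\bar\theta,\theta_*)\le162\,\mathbb E_{\theta\sim\pi}\,h_i(\theta,\theta_*).$$

A related argument for binary zero-one loss appears in [16]. The constant here depends on neither $c$ nor $B$. We next bound the length of the loop and show that its output is correct. All proofs are in Appendix C.

**Proposition 7.** *Algorithm 1 always stops after at most $6000\beta J\,N(K,\epsilon/(32\chi))\le T$ queries, and its radii have average at most $\epsilon$.*

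**Proposition 8.** *If $\theta_*\in K$, then with probability at least $1-\delta$ we have $\theta_*\in\widehat K$ and $\ell_g\le r_g$ on $\widehat K\times\widehat K$ for every $g$.*

Since $\beta J=O(DL^2)$, taking $\chi=2$ gives the upper bound in Theorem 1. The lower bound in Theorem 1 gives $N(K,\epsilon/(32\chi))\le48\,n^*(K,\epsilon/(512\chi))$, which proves (1).

For (2), let $K_0=\Theta$, and let $K_s$ be the output on $K_{s-1}$ at accuracy $2^{-s}$. Divide $\delta$ equally among the phases. If all phases succeed, then $K_{s-1}\subseteq\mathcal B(2^{1-s})$, and (2) follows because $n^*$ is monotone in the set. The running time is checked in Appendix C.5. This proves Theorem 3.

### 4.4 Attaining the Fisher Information Ratio

Take $\alpha$ and $\lambda$ from (3). Call a convex body $K\subseteq\Theta$ *warm* if the warm criterion is at most $\alpha^2$ on $K\times K$. Fix $\theta_0\in K$, and call class $k$ *active* at $x_i$ if $p_{ik}(\theta_0)\ge2\lambda$. Define
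$$\mathbf G_i=\sum_{k<l\text{ both active}}p_{ik}(\theta_0)p_{il}(\theta_0)\,a_{ikl}a_{ikl}^\top,\qquad\boldsymbol\Xi=3\lambda\sum_i\sum_{k<l}a_{ikl}a_{ikl}^\top\succ0.$$
Define $\mathbf G_w$ and $\mathbf G_U$ in the same way as $\mathbf H_w$ and $\mathbf H_U$. The second stage follows the plug-in approach of [1, 2]. Truncating the rare classes keeps curvature constants out of its analysis.

> **Algorithm 2: design step on $K$**
>
> 1. Find a probability vector $q$ that minimizes $\operatorname{Trace}((\mathbf G_q+\boldsymbol\Xi)^{-1}\mathbf G_U)$. By Carathéodory's theorem, take its support to have at most $2D^2$ points.
> 2. Query each $x_i$ exactly $v_i=\lceil bq_i\rceil$ times. Let $\mathcal L$ be the negative log-likelihood of these labels, and let $\mathbf F=\mathbf G_v+\|v\|_1\boldsymbol\Xi$.
> 3. Compute $\widetilde\theta\in\arg\min_K\mathcal L$. Return a point $\widehat\theta\in K$ closest in $\|\cdot\|_{\mathbf G_U}$ to $\widetilde\theta-\mathbf F^{-1}\nabla\mathcal L(\widetilde\theta)$.

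**Proposition 9.** *If $K$ is warm and contains $\theta_*$, then Algorithm 2 has $\mathbb ER(\widehat\theta)\le(1+\gamma/2)\,\mathrm{OPT}(\theta_*)/(2b)$.*

To prove Theorem 4, run Algorithm 1 with the warm criterion, $\epsilon=\alpha^2$ and $\delta=\gamma/(16Bmb)$. Then run Algorithm 2 on $\widehat K$. Since $R\le4B$ on $\Theta$, a failure of the first stage adds at most $\gamma/(4mb)\le(\gamma/2)\mathrm{OPT}(\theta_*)/(2b)$ to the expected risk. The label count follows from (1).

The constant $1/2$ is optimal. The next bound covers every adaptive learner and every output table.

**Proposition 10.** *Suppose that $\|w\|_1\le\gamma b/(40D)$ and that the ellipsoid $\mathcal E=\{\theta:\|\theta-\theta_0\|_{\mathbf H_w(\theta_0)}\le1\}$ is a warm subset of $\Theta$. Then every learner with $b$ labels satisfies*
$$\sup_{\theta_*\in\mathcal E}\mathbb ER\ \ge\ (1-\gamma)\sup_{\theta\in\mathcal E}\frac{\mathrm{OPT}(\theta)}{2b}.$$

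Both propositions are proved in Appendix D.

## 5 Log-Concave Pools

Example 2 shows that a warm start can be expensive. We now show that it is cheap on large pools drawn from any symmetric log-concave distribution, such as a Gaussian with arbitrary covariance.

**Theorem 11.** *Draw $m\ge C(3B)^c(dc^3+\log(1/\delta))$ points independently from an even log-concave density on $\mathbb R^d$. Let $\Theta=\{\theta:\max_{i,k}|\theta_k^\top x_i|\le B\}$. With probability at least $1-\delta$ over the pool, the following hold for all $\gamma\in(0,1)$ and all*
$$n\ge\mathrm{poly}\big(d,\,c,\,1/\gamma,\,\log(mB/\delta)\big).$$

1. *A polynomial-time learner with $n$ labels in total has $\mathbb ER\le(1+\gamma)\mathrm{OPT}(\theta_*)/(2n)$ for every $\theta_*\in\Theta$.*
2. *Every $\theta_0\in\frac12\Theta$ is the center of an ellipsoid $\mathcal E\subseteq\Theta$, with axes proportional to $n^{-1/2}$, on which every learner with $n$ labels has $\sup_{\mathcal E}\mathbb ER\ge(1-\gamma)\sup_{\mathcal E}\mathrm{OPT}/(2n)$.*

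The proof is in Appendix E. It assumes no class balance and no curvature bound. For comparison, the sample size condition in [2] grows polynomially with $\|\theta_*\|$ under a Gaussian design. In the binary standard Gaussian model, the passive maximum likelihood estimator needs order $d\|\theta_*\|$ labels even to exist [17].

## 6 Conclusions

A nonlocal form of FIR governs active multinomial logistic regression on every pool, and a greedy rule based on posterior centroids matches it up to $\widetilde O(D)$. The same rule supplies the warm start that FIR methods require. This gives an efficient learner with the optimal leading constant.

Our results assume a well-specified model and allow repeated queries. The running times are polynomials of high degree, and Theorem 11 needs an unlabeled pool that is exponential in $c$. For average error without error bars, our question lists have exponential size, so we do not claim an efficient competitive algorithm for that criterion on arbitrary pools. We also do not know whether efficient learners must lose the factor $D$ in (1).

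# Appendix

Appendix A collects tools. Appendix B proves the lower bounds of §3. Appendix C analyzes Algorithm 1, Appendix D proves Propositions 9 and 10, and Appendix E proves Theorem 11.

## A Tools

Write $K[\theta,\tau]=\theta+\tau(K-\theta)$. We use two elementary facts.

**(F1)** A displacement in $\tau(\Theta-\Theta)$ changes each $z_{ikl}$ by at most $4B\tau$. The same bound holds for $\log p_{ik}=-\log\sum_le^{z_{ilk}}$.

**(F2)** For label distributions $p$ and $p'$, we have $h\le\operatorname{dist}(\sqrt p,\mathbb R\sqrt{p'})^2\le2h$. Indeed, if $\vartheta\le\pi/2$ is the angle between $\sqrt p$ and $\sqrt{p'}$, then $h=1-\cos\vartheta$ and the squared distance is $\sin^2\vartheta$.

We also use the following published results.

**(T1)** [18] Let $X$ be a real log-concave variable with mean $\mu$ and standard deviation $\sigma>0$. Then $\mathbb P(X\ge\mu)\ge1/e$, its density is at most $1/\sigma$, and $\mathbb P(|X-\mu|>t\sigma)\le e^{1-t}$.

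**(T2)** [18, 19] Suppose a convex body has a membership oracle and lies between given balls of radii $r_0$ and $R_0$. Let $f$ be convex on it, with oscillation at most $F$. The density proportional to $e^{-f}$ can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(D,\log(R_0(2+F)/(r_0\zeta)))$.

**(T3)** [20] Given a separation oracle for a convex set in a ball of radius $R_0$, the ellipsoid method either finds a ball of radius $r_0/\mathrm{poly}(D)$ in the set, or certifies that it contains no ball of radius $r_0$. It takes time $\mathrm{poly}(D,\log(R_0/r_0))$.

**(T4)** (van Trees [21]) Take a $C^1$ prior density on a box that vanishes on the boundary. Let $\mathcal I$ be its Fisher information plus the prior mean of the Fisher information of the data. Then $\mathbb E(\widehat\theta-\theta)(\widehat\theta-\theta)^\top\succeq\mathcal I^{-1}$ for every estimator $\widehat\theta$.

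**(T5)** [22] Let $\varepsilon_0\le1/2$. With probability at least $1-\delta/2$, a sample of size $C\varepsilon_0^{-1}(dc\log c\,\log(1/\varepsilon_0)+\log(2/\delta))$ meets every intersection of at most $c+1$ halfspaces in $\mathbb R^d$ that has probability at least $\varepsilon_0$.

## B Proofs of Section 3

### B.1 Lower bound in Theorem 1

Take an $\epsilon$-accurate learner with budget $n$, and fix $\theta\in K$. We may assume that it makes exactly $n$ queries $j_1,\dots,j_n$, with labels $y_1,\dots,y_n$. Let $w_j$ be 48 times the expected number of queries to $x_j$ under $\theta$. Then $\|w\|_1=48n$.

Fix $g$ and $\theta'\in K$ with $h_w(\theta,\theta')\le1$. Define
$$Y_t=\prod_{s\le t}\sqrt{p_{j_sy_s}(\theta')/p_{j_sy_s}(\theta)},$$
so that $Y_n^2=d\mathbb P_{\theta'}/d\mathbb P_\theta$. Under $\theta$, the process $Y_t^2$ is a martingale, and $Y_t$ has conditional mean $Y_{t-1}(1-h_{j_t}(\theta,\theta'))$. Hence the increment of $(Y_t-1)^2$ has conditional mean $2Y_{t-1}h_{j_t}(\theta,\theta')$.

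Let $\sigma$ be the first time that $|Y_t-1|\ge1/2$, or $n$ if there is none. Then
$$\mathbb E_\theta(Y_\sigma-1)^2\le3h_w(\theta,\theta')/48\le1/16,$$
so $\mathbb P_\theta(Y_n\le1/2)\le1/4$. Consequently every event $\mathcal A$ satisfies $\mathbb P_\theta(\mathcal A)\le\frac14+4\mathbb P_{\theta'}(\mathcal A)$.

With $\mathbb P_\theta$-probability at least $1-0.1-0.65=1/4$, both $\ell_g(\widehat P,\theta)$ and $\ell_g(\widehat P,\theta')$ are therefore at most $r_g$. On that event $\ell_g(\theta,\theta')\le4r_g$. Hence $\ell_g(\theta,\theta')\le16\,\mathbb E_\theta r_g$. Taking the supremum over $\theta'$ and averaging over $g$ gives $\Psi_K(w,\theta)\le16\epsilon$. ∎

### B.2 Proof of Example 2

Let $x_j=(\cos\phi_j,\sin\phi_j,1)$ with $\phi_j=2\pi j/m$, and let $\eta=m/(100n)$. For $i\in[m]$, let $\theta^{(i)}$ have log-odds
$$\log\eta-Cm^2\log m\,\big(1-\cos(\phi_j-\phi_i)\big)$$
at $x_j$. The odds at $x_i$ equal $\eta$. For large $C$, they fall by a factor of at least $m^{10}$ at the neighbors $x_{i\pm1}$, and by another such factor at all other points. Let $\theta^{(0)}$ be $\theta^{(1)}$ with its intercept lowered by $10\log m$.

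By trigonometric interpolation, each $x_j$ is a combination of $x_{i-1},x_i,x_{i+1}$ with coefficients $O(m^2)$. Thus at $\theta^{(i)}$ we have $\mathbf H_U\preceq\frac2m(\mathbf H_{i-1}+\mathbf H_i+\mathbf H_{i+1})$, and so $\mathrm{OPT}\le18/m$. The same bound holds at $\theta^{(0)}$.

A design with $\|w\|_1\le50n$ has $w_i\le1/(2\eta)$ for some $i$. For this $i$,
$$h_w(\theta^{(0)},\theta^{(i)})\le\eta w_i+\eta m^{-10}\|w\|_1\le1,\qquad\frac1m\sum_jh_j(\theta^{(0)},\theta^{(i)})\ge\frac{\eta}{5m}=\frac1{500n}.$$
Apply the lower bound in Theorem 1 to these $m+1$ parameters. At one of them, the learner has average error $\Omega(1/n)$ with probability at least $0.1$. There $\mathbb ER=\Omega(1/n)$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 5

**Item 1.** Let $\tau=r/(400\kappa B)$. Take a maximal $\tau$-separated subset of $K$ in the norm whose unit ball is $K-K$. By volume comparison it has at most $(1+2/\tau)^D$ points $\theta$, and the cells $K\cap(\theta+\tau(K-K))$ cover $K$.

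Within a cell, (F1) gives $h_i\le1-e^{-4B\tau}\le4B\tau$, and so $\ell_g\le r/100$. List each pair of cells whose product contains a pair with $\ell_g>r$. This gives (Q2). The triangle inequality gives $\ell_g\ge0.64r$ on each listed product, which is (Q1).

**Preliminaries for items 2 and 3.** We prove a stronger form of (Q2): the two sides contain $K[\theta,\tau]$ and $K[\theta',\tau]$, for an explicit $\tau$. If $K$ has inner radius $r_0$, these sides contain balls of radius $\tau r_0$. We may therefore apply (T3) with that radius, and delete every question for which it fails to find a ball in both sides.

**Item 2.** We construct a list for one $h_i$ and suppress $i$. The union over $i$ serves for the uniform criterion.

Let $\phi_{kl}=\arctan e^{z_{kl}/2}$, which is increasing and $\frac14$-Lipschitz in $z_{kl}$. Consider two label distributions $p,p'$. Applying (F2) and projecting onto coordinates $k,l$ gives
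$$h\ge\tfrac12p_l\sin^2(\phi_{kl}-\phi'_{kl})\ge\tfrac15p_l(\phi_{kl}-\phi_{kl}')^2.\tag{4}$$

Conversely, let $l$ maximize $p_l$ and put $\Delta=\max_k|\phi_{kl}-\phi'_{kl}|$. We claim that
$$h\le16c\,p_l\Delta^2.\tag{5}$$
If $\Delta>\pi/12$, the right side exceeds 1. Otherwise all the angles $\phi_{kl},\phi'_{kl}$ are at most $\pi/3$, where $\tan$ is 4-Lipschitz. Then (F2) gives $h\le p_l\sum_k(\tan\phi_{kl}-\tan\phi'_{kl})^2$, which proves (5).

Let $s=\sqrt{r/c}/24$. Consider classes $k\ne l$, powers of two $v\in[1/(4c),1/2]$, and grid points $a,a'\in s\mathbb Z\cap[0,2]$. Whenever $v(|a-a'|-2s)_+^2\ge r/(256c)$, list the question
$$A=\{\theta\in K:p_l\ge v,\ |\phi_{kl}-a|\le s\},\qquad A'=\{\theta\in K:|\phi_{kl}-a'|\le s\}.$$
These sets are convex because $\log p_l$ is concave. By (4), (Q1) holds with $\chi=1280c$.

Now suppose $h(\theta,\theta')>r$. Take $l$ as in (5) and $k$ attaining $\Delta$. Then $p_l\Delta^2>r/(16c)$, so $\Delta>6s$. Choose $v\in(p_l/4,p_l/2]$, and let $a,a'$ be the grid points nearest to $\phi_{kl},\phi'_{kl}$. We have $|a-a'|-2s\ge\Delta/2$, so this question is listed. By (F1), the stronger form of (Q2) holds with $\tau=s/(2B)$.

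**Item 3.** Let $s=\sqrt r$ and $\Lambda=\log(1/\lambda)$. For each $i$, each $k\ne l$, and each $a\in\frac s8\mathbb Z$ with $|a|\le\Lambda+1$, list
$$A=\{\theta\in K:p_{ik}\ge e^{s/2}\lambda,\ z_{ikl}\ge a+s/4\},\qquad A'=\{\theta\in K:p_{il}\ge e^{s/2}\lambda,\ z_{ikl}\le a\}.$$
Again suppress $i$. On $A\times A'$ we have $\log(p_k/p'_k)+\log(p'_l/p_l)\ge s/4$, so one term is at least $s/8$. Its numerator is at least $e^{s/2}\lambda$, so the term is still at least $s/8$ after clipping at $\lambda$. This is (Q1) with $\chi=64$.

Suppose the criterion exceeds $r$ at $(\theta,\theta')$. After exchanging the two if necessary, there are a point and a class with $p_k>e^s(p'_k\vee\lambda)$. The classes $l$ with $p'_l\ge e^{-s/2}p_l$ have total $p'$-mass at least $1-e^{-s/2}\ge s/3$. One of them therefore has $p'_l\ge s/(3c)\ge e^s\lambda$. For this $l$,
$$z_{kl}-z'_{kl}>s/2,\qquad z_{kl}\ge-\Lambda,\qquad z'_{kl}\le\Lambda.$$
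So $[z'_{kl},z_{kl}]\cap[-\Lambda-1,\Lambda+1]$ has length at least $s/2$, and it contains $[a-s/16,a+5s/16]$ for a listed $a$. By (F1), the stronger form of (Q2) holds with $\tau=s/(64B)$. ∎

### C.2 Proof of Lemma 6

Put $u=\sqrt{p_i(\theta_*)}$, $v=\sqrt{p_i(\theta)}$ with $\theta\sim\pi$, and $\bar v=\sqrt{p_i(\bar\theta)}$. Let $\sigma_k^2=\mathbb E(v_k-u_k)^2$ and $\sigma^2=\sum_k\sigma_k^2=2\,\mathbb Eh_i(\theta,\theta_*)$. We must show that $h_i(\bar\theta,\theta_*)\le81\sigma^2$, so we may assume $\sigma\le1/9$.

Since $\sum_lu_l^2=1$, some $l$ has $\sigma_l\le\sigma u_l$. Fix $k$. By Markov's inequality, with probability at least $7/9$ we have both $|v_k-u_k|\le3\sigma_k$ and $|v_l-u_l|\le3\sigma u_l$. On this event,
$$\Big|u_l\frac{v_k}{v_l}-u_k\Big|\le\frac{3\sigma_k+3\sigma u_k}{1-3\sigma}\le\tfrac92(\sigma_k+\sigma u_k).\tag{6}$$

The ratio $v_k/v_l$ is increasing in $z_{ikl}$, and $7/9+1/4>1$. By centrality, the event meets both $\{v_k/v_l\ge\bar v_k/\bar v_l\}$ and $\{v_k/v_l\le\bar v_k/\bar v_l\}$. Hence (6) also holds with $\bar v$ in place of $v$.

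This is true for every $k$, so $\|(u_l/\bar v_l)\bar v-u\|\le9\sigma$. Now apply (F2). ∎

### C.3 Proof of Proposition 7

Write $N=N(K,\epsilon/(32\chi))$.

**Step 1: some point has a large score.** Consider a round in which the open weight is $\nu>\epsilon/2$. Take any design $w$ with $\Psi_K(w,\bar\theta_t)\le\epsilon/(32\chi)$. Put
$$V=\{\theta\in K:h_w(\bar\theta_t,\theta)\le1\},\qquad\omega_g=\sup_{\theta\in V}\ell_g(\bar\theta_t,\theta).$$
The lists $Q_{g,r}$ with $r\le4\chi\omega_g$ have total weight at most $8\chi\Psi_K(w,\bar\theta_t)\le\epsilon/4<\nu/2$.

Since $\ell_g\le4\omega_g$ on $V\times V$, (Q1) shows that every question $\mathsf q$ in any other list has a side $A$ disjoint from $V$. Every sample $\theta$ from $A$ has $h_w(\theta,\bar\theta_t)>1$, so $\sum_jw_ju_j(\mathsf q)\ge1/2$. Therefore $\sum_jw_jS_j\ge\nu/4$.

Because $\bar\theta_t\in K$, the infimum of $\|w\|_1$ over these designs is at most $N$. We conclude that $N\,S_{j_t}\ge\nu/4$.

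**Step 2: the potentials fall.** For $u\in[0,1]$ we have $e^{-u}\le1-u/2$. So in one round $\Phi_Q$ decreases by at least
$$\tfrac12\sum_{\mathsf q\in Q}e^{-I(\mathsf q)-\Phi_Q}u_{j_t}(\mathsf q),$$
and by at most 1. The weighted decrease over the open lists is thus at least $S_{j_t}/2\ge\nu/(8N)$. Over all rounds in which a list is open, its potential decreases by at most $\log M+330\beta+1\le331\beta$.

**Step 3: counting rounds.** Suppose the open weight is $\nu_0$. Until it halves, each round produces a weighted decrease of at least $\nu_0/(16N)$, and at most $331\beta\nu_0$ is available. So within $5296\beta N$ rounds the open weight halves or the loop ends. After $J$ halvings the open weight is at most $\epsilon/2$. This proves the bound on the number of queries, which is at most $T$ because $N\le32\chi\kappa/\epsilon$.

Finally, all levels below $r_g$ are open, so $r_g\le\epsilon/2+\sum_{r:\,Q_{g,r}\text{ open}}r$. Averaging over $g$ gives at most $\epsilon$. ∎

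### C.4 Proof of Proposition 8

**Step 1: a likelihood inequality on each side.** We combine the tempered-posterior argument of [23] with the standard volume bound for exponential weights (see [24]). Let $A$ be a side or $K$ itself. Define
$$e_t(A)=\mathbb E_{\theta\sim\pi_t^A}h_{j_t}(\theta,\theta_*),\qquad Z_t(A)=\mathbb E_{\theta\sim\mathrm{Unif}(A)}\,e^{-(\mathcal L_t(\theta)-\mathcal L_t(\theta_*))/2}.$$
Given the past and $j_t$, the mean of $Z_t$ is $Z_{t-1}(1-e_t)$. Hence $Z_t\exp(\sum_{s\le t}e_s)$ is a nonnegative supermartingale that starts at 1. There are at most $3M$ sets $A$. By Ville's inequality, with probability at least $1-\delta/2$ all these processes stay below $6M/\delta$.

Take $\theta\in A$ and $\tau=1/(2BT)$. The set $A[\theta,\tau]\subseteq A$ has relative volume $\tau^D$, and $\mathcal L_t\le\mathcal L_t(\theta)+2$ on it by (F1). Therefore
$$Z_t(A)\ge\tau^De^{-1}e^{-(\mathcal L_t(\theta)-\mathcal L_t(\theta_*))/2}.$$
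At the final round, the two bounds give
$$\sum_te_t(A)\le\beta+\tfrac12\big(\mathcal L(\theta)-\mathcal L(\theta_*)\big)\qquad\text{for all }\theta\in A.\tag{7}$$

**Step 2: three consequences of (7).**

- Taking $A=K$ and $\theta=\theta_*$ gives $\sum_te_t(K)\le\beta$.
- Taking $A=K$ and $\theta=\widehat\theta$ gives $\theta_*\in\widehat K$.
- If a side $A$ meets $\widehat K$, taking $\theta\in A\cap\widehat K$ gives $\sum_te_t(A)\le2\beta$.

**Step 3: sampling errors.** By (T1) and Bernstein's inequality, $z_{ikl}(\bar\theta_t)$ is within a tenth of a standard deviation of its mean under $\pi_t^K$, except with probability $2e^{-n_t/C}$. By Hoeffding's inequality, $u_j(A)$ exceeds its conditional mean by more than $1/t$ with probability at most $e^{-2n_t/t^2}$.

By the choice of $n_t$, with probability at least $1-\delta/4$ no exception occurs in any round. Since $1/e-1/10>1/4$, (T1) then shows that every $\bar\theta_t$ is central for $\pi_t^K$.

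**Step 4: closed lists are resolved.** Let $A$ be a side that meets $\widehat K$. The triangle inequality for $\sqrt h$ and Lemma 6 give
$$I(A)\le\sum_t\Big(\frac1t+2e_t(A)+324\,e_t(K)\Big)\le\beta+4\beta+324\beta=329\beta.$$
Every question in a closed list has $I(\mathsf q)>330\beta$, so one of its sides misses $\widehat K$. By (Q2), $\ell_g\le r$ on $\widehat K\times\widehat K$ whenever $Q_{g,r}$ is closed. ∎

### C.5 Running time

In items 2 and 3 of Lemma 5 there are polynomially many sides, each with a known inner ball. The oscillation of $\mathcal L_t$ is at most $4Bt$, so (T2) produces each sample in polynomial time. We choose the total variation errors to sum to at most $\delta/4$, which is the failure probability left unused in C.4. Proposition 7 needs only that each sample lies in its set.

For the phased version, (F1) gives $\widehat K\supseteq K[\widehat\theta,1/(4BT)]$. Each phase therefore adds at most $\log(4BT)$ to the logarithm of the ratio of radii. ∎

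## D Proofs of Section 4.4

Let $K$ be warm and $\theta\in K$. An active class has $p_{ik}(\theta)/p_{ik}(\theta_0)\in[e^{-\alpha},e^\alpha]$, and an inactive class has $p_{ik}(\theta)\le3\lambda$. Splitting $\mathbf H_i(\theta)$ into active pairs and the remaining pairs gives
$$\mathbf H_i(\theta)=\mathbf G_i(\theta)+\mathbf R_i(\theta),\qquad e^{-2\alpha}\mathbf G_i\preceq\mathbf G_i(\theta)\preceq e^{2\alpha}\mathbf G_i,\qquad0\preceq\mathbf R_i(\theta)\preceq\boldsymbol\Xi.\tag{8}$$
By (F1) and (3), every $\Delta\in\Theta-\Theta$ satisfies
$$\|\Delta\|_{\boldsymbol\Xi}^2\le24\lambda mc^2B^2=\frac{\alpha^2}{m(b+2D^2)}.\tag{9}$$

### D.1 Proof of Proposition 9

**Step 1: the design.** Let $\Upsilon=\operatorname{Trace}(\mathbf F^{-1}\mathbf G_U)$. We have $\mathbf F\succeq b(\mathbf G_q+\boldsymbol\Xi)$. By (8), $\mathbf G_U\preceq e^{2\alpha}\mathbf H_U(\theta_*)$, and $\mathbf H_{q'}(\theta_*)\preceq e^{2\alpha}(\mathbf G_{q'}+\boldsymbol\Xi)$ for every probability vector $q'$. Optimality of $q$ therefore gives $\Upsilon\le e^{4\alpha}\mathrm{OPT}(\theta_*)/b$.

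**Step 2: linearization.** Let $\zeta=\nabla\mathcal L(\theta_*)$, so that $\mathbb E\zeta\zeta^\top=\mathbf H_v(\theta_*)\preceq e^{2\alpha}\mathbf F$. Let $\Delta=\widetilde\theta-\theta_*$, and let $\bar{\mathbf H}$ be the average of $\mathbf H_v$ on the segment from $\theta_*$ to $\widetilde\theta$. Then
$$\nabla\mathcal L(\widetilde\theta)=\zeta+\mathbf F\Delta+\xi,\qquad\xi=(\bar{\mathbf H}-\mathbf F)\Delta.$$
By (8), $\bar{\mathbf H}-\mathbf F$ is the sum of a matrix between $\pm3\alpha\mathbf F$ and a matrix between $-\|v\|_1\boldsymbol\Xi$ and 0. Since $\|v\|_1\le b+2D^2$, (9) gives $\|\xi\|_{\mathbf F^{-1}}\le3\alpha(\|\Delta\|_{\mathbf F}+1)$.

Optimality of $\widetilde\theta$ on $K$ gives $\nabla\mathcal L(\widetilde\theta)^\top\Delta\le0$, and hence $\|\Delta\|_{\mathbf F}\le\|\zeta\|_{\mathbf F^{-1}}+\|\xi\|_{\mathbf F^{-1}}$. As $3\alpha\le1/2$, we obtain
$$\|\xi\|_{\mathbf F^{-1}}\le6\alpha(\|\zeta\|_{\mathbf F^{-1}}+1),\qquad\big(\mathbb E\|\xi\|_{\mathbf F^{-1}}^2\big)^{1/2}\le12\alpha e^\alpha\sqrt D.$$

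**Step 3: the risk.** Before projection, the error of the estimate is $-\mathbf F^{-1}(\zeta+\xi)$. We have
$$\mathbb E\|\mathbf F^{-1}\zeta\|_{\mathbf G_U}^2\le e^{2\alpha}\Upsilon,\qquad\|\mathbf F^{-1}\xi\|_{\mathbf G_U}^2\le\Upsilon\|\xi\|_{\mathbf F^{-1}}^2.$$
Projection onto $K$ does not increase the distance to $\theta_*$, so
$$\mathbb E\|\widehat\theta-\theta_*\|_{\mathbf G_U}^2\le e^{2\alpha}(1+12\alpha\sqrt D)^2\,\Upsilon.$$
Taylor's theorem and (8) give $2R(\widehat\theta)\le e^{2\alpha}\|\widehat\theta-\theta_*\|^2_{\mathbf G_U}+\|\widehat\theta-\theta_*\|^2_{\boldsymbol\Xi}$. Using (9) and $\mathrm{OPT}\ge1/m$,
$$\mathbb ER(\widehat\theta)\le\big[e^{8\alpha}(1+12\alpha\sqrt D)^2+\alpha^2\big]\frac{\mathrm{OPT}(\theta_*)}{2b}.$$
The bracket is at most $e^{0.32\gamma}+10^{-4}\gamma\le1+\gamma/2$. ∎

### D.2 Proof of Proposition 10

Use (8) with $K=\mathcal E$ and its center $\theta_0$. Write $\mathbf W=\mathbf H_w(\theta_0)$ and $\epsilon_0=\alpha^2/(mb)$. Since $\mathcal E\subseteq\Theta$, (9) gives $\boldsymbol\Xi\preceq\epsilon_0\mathbf W$. Together with $\mathbf W\preceq\mathbf G_w+\|w\|_1\boldsymbol\Xi$, this gives $\mathbf W\preceq2\mathbf G_w$.

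**Step 1: the information.** Draw the coordinates of $\mathbf W^{1/2}(\theta-\theta_0)$ independently, with density $\sqrt D\cos^2(\pi\sqrt D\,x/2)$ on $|x|\le D^{-1/2}$. This prior is supported in $\mathcal E$ and has information $\pi^2D\,\mathbf W$.

The score of an adaptive transcript is a sum of martingale differences. Its information is therefore $\sum_i\mathbb E_\theta[N_i]\mathbf H_i(\theta)$, where $N_i$ counts the queries to $x_i$. Let $v_i$ be the mean of $N_i$ under the prior. The matrix in (T4) satisfies
$$\pi^2D\,\mathbf W\preceq\mathcal I\preceq e^{2\alpha}\mathbf G_v+b\,\boldsymbol\Xi+\pi^2D\,\mathbf W\preceq e^{2\alpha}\mathbf G_{v'},$$
where $v'=v+20Dw$. Note that $\|v'\|_1\le(1+\gamma/2)b$.

**Step 2: reduction to a quadratic loss.** The Bayes-optimal table consists of the posterior means $\bar p_i$. Fix $i$ and put $u_k=\log(p_{ik}(\theta)/\bar p_{ik})$. For active $k$ we have $|u_k|\le\alpha$. Hence
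$$\mathrm{KL}(p_i\|\bar p_i)=\sum_kp_{ik}(u_k+e^{-u_k}-1)\ge\frac{e^{-\alpha}}2\sum_{k\text{ active}}p_{ik}u_k^2\ge\frac{e^{-\alpha}}2\sum_{k<l\text{ active}}p_{ik}p_{il}(u_k-u_l)^2.$$
The difference $u_k-u_l$ is $z_{ikl}(\theta)$ minus a function of the data. Its posterior second moment is thus at least the posterior variance of $z_{ikl}(\theta)$.

Replace each $p_{ik}p_{il}$ by $e^{-2\alpha}$ times its value at $\theta_0$, and apply (T4) to the posterior mean of $\theta$. The Bayes risk is then at least $\frac12e^{-3\alpha}\operatorname{Trace}(\mathbf G_U\mathcal I^{-1})$.

**Step 3: comparison with OPT.** Fix $\theta_1\in\mathcal E$. By (8),
$$\mathcal I\preceq e^{4\alpha}\mathbf H_{v'}(\theta_1),\qquad\mathbf G_U\succeq e^{-2\alpha}(\mathbf H_U(\theta_1)-\boldsymbol\Xi).$$
Also $\operatorname{Trace}(\boldsymbol\Xi\mathcal I^{-1})\le\epsilon_0\le\alpha^2\mathrm{OPT}(\theta_1)/b$. So the Bayes risk is at least
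$$e^{-5\alpha}\Big(\frac{e^{-4\alpha}}{1+\gamma/2}-\alpha^2\Big)\frac{\mathrm{OPT}(\theta_1)}{2b}\ge(1-\gamma)\frac{\mathrm{OPT}(\theta_1)}{2b}.\qquad∎$$

## E Proof of Theorem 11

Let $\varphi$ be the density and $\mu$ its measure. Put $\varepsilon_0=\frac1{12}(3B)^{1-c}$ and $\kappa_0=2d+2\log(2m/\delta)$.

**Step 1: two properties of the pool.** Log-concavity gives
$$\mathbb E_{x\sim\mu}\sqrt{\varphi(0)/\varphi(x)}\le\int\varphi(x/2)\,dx=2^d.$$
By Markov's inequality and (T5), with probability at least $1-\delta$ both of the following hold.

- Every pool point satisfies $\varphi(x_i)\ge e^{-\kappa_0}\varphi(0)$.
- The pool meets every intersection of at most $c+1$ halfspaces that has mass at least $\varepsilon_0$.

We assume both from now on. Fix $\theta\in\Theta$. For $k\ne l$, define the convex set
$$X_{kl}=\{x:(\theta_j-\theta_l)^\top x\le1\text{ for all }j,\quad(\theta_l-\theta_k)^\top x\le1\}.$$
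On $X_{kl}$, classes $k$ and $l$ both have probability at least $1/(e^2c)$.

Each halfspace $\{\pm\theta_j^\top x>B\}$ misses the pool, so its mass is below $\varepsilon_0\le1/(4c)$. Thus $\mu\{\|\theta x\|_\infty\le B\}\ge1/2$. Cover $[-B,B]^{c-1}$ by at most $(3B)^{c-1}$ unit cubes. By symmetry and log-concavity, no unit cube has more mass under the law of $\theta x$ than the centered one. Therefore
$$\mu(X_{kl})\ge\mu\{\|\theta x\|_\infty\le1/2\}\ge6\varepsilon_0.$$

**Step 2: extrapolation from the pool.** Let $x_0\in X_{kl}$ satisfy $\varphi(x_0)\ge e^{-\kappa_0}\varphi(0)$. We claim that every linear function $f$ satisfies
$$|f(x_0)|\le12\kappa_0\max_{x\in U\cap X_{kl}}|f(x)|.\tag{10}$$
Assume $f(x_0)\ne0$. Put $t=1/(4\kappa_0)$, $a=t|f(x_0)|/3$ and $X'=X_{kl}\cap\{|f|\le a\}$. The set $(1-t)X'+tx_0$ lies in $X_{kl}\setminus X'$. Since $\varphi$ is log-concave with its maximum at 0, this set has mass at least
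$$(1-t)^de^{-t\kappa_0}\mu(X')\ge\mu(X')/2.$$
Hence $\mu(X_{kl}\setminus X')\ge\mu(X_{kl})/3\ge2\varepsilon_0$. One of the two sets $X_{kl}\cap\{\pm f>a\}$ therefore contains a pool point, which proves (10).

**Step 3: a design that controls all log-odds.** For each pair $(k,l)$, choose from $U\cap X_{kl}$ a basis of its span that has maximum volume. By Cramer's rule, every point of $U\cap X_{kl}$ is a combination of this basis with coefficients in $[-1,1]$. Let $w$ give weight $\varpi\ge Cc$ to each chosen point. There are at most $c^2d$ such points.

Suppose that $\theta'$ satisfies
$$h_w(\theta,\theta')\le1\qquad\text{or}\qquad\|\theta'-\theta\|_{\mathbf H_w(\theta)}\le1.\tag{11}$$
At a basis point for $(k,l)$, both class probabilities are at least $1/(e^2c)$. So in either case the log-odds of $k$ against $l$ change there by at most $Cc/\sqrt\varpi$. They then change by at most $Ccd/\sqrt\varpi$ on all of $U\cap X_{kl}$.

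Now fix any $x_i$. Let $l$ be its most likely class under $\theta$, and put $\rho_k=z_{ilk}(\theta)\ge0$. For $k\ne l$, the point $x_i/(1+\rho_k)$ lies in $X_{kl}$ and has density at least $\varphi(x_i)$. By (10), the changes $\Delta_k=z_{ikl}(\theta')-z_{ikl}(\theta)$ satisfy
$$|\Delta_k|\le\xi(1+\rho_k),\qquad\text{where }\xi=C\kappa_0cd/\sqrt\varpi.\tag{12}$$

**Step 4: clipped probabilities.** Let $\Lambda=\log(1/\lambda)$. Take
$$\varpi\ge\varpi_0=C\kappa_0^2c^2d^2(c+\Lambda)^2/\alpha^2,$$
so that $\xi\le\alpha/(50(10c+2\Lambda))$. By (12),
$$|e^{-\rho_k+\Delta_k}-e^{-\rho_k}|\le\xi(1+\rho_k)e^{(1-\rho_k)/2}\le2\xi.$$
The normalizer $\sum_ke^{-\rho_k}$ is at least 1, so its logarithm changes by at most $4c\xi$. Since $\rho_k\le\log(1/p_{ik}(\theta))$,
$$|\log p_{ik}(\theta')-\log p_{ik}(\theta)|\le\xi\big(5c+\log(1/p_{ik}(\theta))\big).$$
If $\log(1/p_{ik}(\theta))\le2\Lambda+5c$, the right side is at most $\alpha/50$. Otherwise both probabilities are at most $\lambda$. Thus (11) implies that the warm criterion at $(\theta,\theta')$ is at most $(\alpha/50)^2<2^{-11}\alpha^2$.

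**Step 5: the upper bound.** The first case of (11) gives $N(\Theta,2^{-11}\alpha^2)\le c^2d\,\varpi_0$ for the warm criterion. By Proposition 7 with $\chi=64$, the learner of Theorem 4 uses
$$b+\mathrm{poly}\big(d,c,1/\gamma,\log(mBb/\delta)\big)$$
labels. Apply it with $\gamma/3$ in place of $\gamma$ and with $b=\lceil n/(1+\gamma/3)\rceil$. For $n$ above the stated threshold, it uses at most $n$ labels. Since $(1+\gamma/3)^2\le1+\gamma$, item 1 follows.

**Step 6: the lower bound.** Take $b=n$ and $\theta=\theta_0\in\frac12\Theta$. Scale the design of Step 3 so that $\|w\|_1=\gamma n/(40D)$. Above the stated threshold, $\varpi\ge\varpi_0$. Let $\mathcal E$ be the ellipsoid defined by the second case of (11).

Here $\rho_k\le B$, so by (12) each logit changes by at most $2\xi(1+B)\le B/2$ on $\mathcal E$. Hence $\mathcal E\subseteq\Theta$. By Step 4 and the triangle inequality, $\mathcal E$ is warm. Item 2 follows from Proposition 10. ∎
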